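\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{defin}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\centerline{\LARGE\bf On the giant irreducible factor}
\medskip
\centerline{\LARGE\bf of a random tree}
\vskip 1.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\medskip
{\itshape
We factor over the rationals the characteristic polynomial of a uniform
random labeled tree on $n$ vertices. With probability tending to $1$ it is
a product $LG$ of the following kind. The irreducible factors of $L$ have
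degree $O(\log^3 n)$, and the corresponding eigenspaces are spanned by
vectors supported on $O(\log^3 n)$ vertices. The roots of $G$ are simple and
their eigenvectors vanish nowhere. The degree of $G$ is asymptotic to
$\kappa n$, where $\kappa>0$ and $1-\kappa$ is the total height of the delta
peaks in the limiting spectrum (simulations by Golinelli give
$\kappa\approx 0.808$). Given a zero-free half-plane common to all Dedekind
zeta functions, which follows from the extended Riemann hypothesis and is a
result of a 2026 preprint of Liu, we prove that $G$ is irreducible and that
its Galois group has index at most $4$ in the group of signed permutations.
There is then a single giant irreducible factor, namely the minimal
polynomial of the largest eigenvalue.
}

\section{Introduction.}

Let $T$ be drawn uniformly from the $n^{n-2}$ trees with vertex set
$\{1,\dots,n\}$. We write $\chi_T(x)$ for the characteristic polynomial of
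its adjacency matrix (called the incidence matrix in \cite{BG}), and
$Z_\lambda(T)$ for the multiplicity of $\lambda$ as an eigenvalue. An event
holds \textit{with high probability} if its probability tends to $1$ as
$n\to\infty$.

Bauer and Golinelli \cite{BG} computed $\E(Z_0)$ and showed that it is
asymptotic to $(2x_*-1)n=0.134\cdots n$, where $x_*=e^{-x_*}$. In algebraic
terms, they found the mean exponent of one irreducible factor of $\chi_T$,
the factor $x$. This paper describes the whole factorization.

For each real $\lambda$ the ratio $Z_\lambda(T)/n$ converges in probability
to a constant $h_\lambda$, the height of the delta peak at $\lambda$ (the
short proof is recalled in Section~\ref{sec:main}). We put
$$\kappa=1-\sum_\lambda h_\lambda .$$
Call an eigenvalue of $T$ \textit{local} if it is also an eigenvalue of
$T-v$ for some vertex $v$, and \textit{full} otherwise. Collecting the roots
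of each kind gives
$$\chi_T=L_T\,G_T ,$$
where $L_T$ carries the local eigenvalues and $G_T$ the full ones. For
$n\ge2$, elementary arguments (Lemma~\ref{lem:full}) show that both
polynomials have integer coefficients, that the full eigenvalues are those
with an eigenvector that vanishes nowhere, and that they are simple and form
pairs $\pm\lambda_1,\dots,\pm\lambda_m$. So the Galois group of $G_T$ over
$\Q$ lies in the group of signed permutations
$W_m=\{\pm1\}^m\rtimes S_m$. Let $W_m'$ be the subgroup of index $4$ in
which both the permutation and the number of sign changes are even. The
smallest trees are worked out in Appendix~\ref{app}.

One part of our theorem uses the following statement about Dedekind zeta
functions. Its status is discussed in Remark~\ref{rem:Z}.

\begin{quote}
(Z) \textit{There is a constant $\sigma_0<1$ such that, for every number
field $K$, the function $\zeta_K$ has no zero with real part greater than
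$\sigma_0$.}
\end{quote}

Here are the results.

\begin{theo}\label{theo}
Let $T$ be a uniform random labeled tree on $n$ vertices.

i) Small factors: there is a constant $C$ such that, with probability
$1-O(n^{-2})$, the eigenspace of every local eigenvalue is spanned by vectors
whose supports have diameter at most $C\log n$ and size at most $C\log^3n$,
and every irreducible factor of $L_T$ has degree at most $C\log^3 n$.

ii) Size of the remaining factor: we have $\kappa>0$,
$$\frac{\deg G_T}{n}\to\kappa\ \text{ in probability},\qquad
\E(\deg G_T)=\kappa n+O(\log^6n).$$
With high probability, every irreducible factor of $G_T$ has degree greater
than $n^{1/4}/\log n$.

iii) Irreducibility: given {\rm (Z)}, with high probability $G_T$ is
irreducible over $\Q$ and its Galois group contains $W_m'$, where
$2m=\deg G_T$.
\end{theo}

\begin{cor}\label{cor}
With high probability, the number of distinct eigenvalues of $T$ and the
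number of simple eigenvalues are both $(\kappa+o(1))n$.

Given {\rm (Z)}, the following also holds with high probability. The largest
eigenvalue of $T$ has algebraic degree $(\kappa+o(1))n$. Its conjugates are
exactly the eigenvalues having an eigenvector that vanishes nowhere, and the
positive conjugates are linearly independent over $\Q$.
\end{cor}

\begin{rem}\label{rem:Z}
The extended Riemann hypothesis gives (Z) with $\sigma_0=1/2$. Liu
\cite[Corollary 19.2(1)]{Liu} has recently obtained (Z) itself, extending to
all number fields the quasi-Riemann hypothesis of \cite{OAI}. With his
result, all the statements above are unconditional. Both sources are recent
preprints whose proofs we have not checked, so we name (Z) wherever it is
used.
\end{rem}

\begin{rem}
The delta peaks have been studied by Golinelli \cite{Go}, by Bhamidi, Evans
and Sen \cite{BES} and by Salez \cite{Sa}. The $h_\lambda$ are the atoms of
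the limiting spectral measure (see \cite[Theorem 1]{Sa}). In simulations,
Golinelli found that all repeated eigenvalues came from eigenvectors with
small support. Part \textit{i)} proves this, for all eigenvalues of $T$ at
once. He also estimated $\kappa=0.80827\pm0.00005$, a numerical value that we
neither use nor prove. The inequality $\kappa>0$ means that the limiting
measure has a continuous part. Bordenave, Sen and Vir\'ag
\cite[Section 1.6]{BSV} note that their criterion for this does not apply to
the uniform tree.
\end{rem}

\begin{rem}
Part \textit{iii)} follows the strategy of Breuillard and Varj\'u \cite{BV},
who count irreducible factors by counting roots modulo primes. Under the
extended Riemann hypothesis, it was applied to dense random matrices in
\cite{Eb,FJSS}. The closest earlier work is that of Bary-Soroker, Garzoni and
Sodin \cite{BGS} on random tridiagonal matrices, from which we take the
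method of mixing in products of the groups $\mathrm{PSL}_2(\F_p)$.

In those theorems the whole characteristic polynomial is irreducible. For a
random tree, a positive fraction of the degree is spent on small factors, so
one must first say which factor is to be irreducible, account for all the
others, and find its degree. The irreducibility results for trees that we
know of concern special families, such as that of Akbari and Mallahi-Karai
\cite{AM}.
\end{rem}

The proofs rest on one device. Along a path of $T$ we reattach small pendant
subtrees at random, which turns the eigenvalue equation into a random walk on
a projective line. Over $\overline{\Q}$ this walk is unlikely to end at any
given point. That gives \textit{i)}, and then \textit{ii)} by a comparison of
trees of different sizes. Over $\F_p$ the walk equidistributes, and that
gives \textit{iii)}. Section~\ref{sec:defs} sets up the vocabulary,
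Section~\ref{sec:lem} contains the lemmas, and Section~\ref{sec:main} puts
them together.

\section{Definitions.}\label{sec:defs}

For a forest $F$ we write $A_F$ for the adjacency matrix and
$\chi_F(x)=\det(x-A_F)$, with $\chi_\emptyset=1$. The letter $C$ denotes
absolute constants that may change from line to line. A \textit{Poisson tree}
is a Galton--Watson tree whose offspring law is Poisson with mean $1$.

\begin{defin}
A \textit{branch} of a tree $T$ at a vertex $v$ is a component of $T-v$. Its
\textit{root} is its vertex adjacent to $v$. The \textit{ball} $B(v,r)$ is
the subtree induced by the vertices at distance at most $r$ from $v$, rooted
at $v$.
\end{defin}

\begin{defin}
An eigenvector is \textit{minimal} if no eigenvector for the same eigenvalue
has a support strictly contained in its own. Eigenvectors are always nonzero.
\end{defin}

\begin{defin}
Let $u\ne w$ be vertices of $T$. The \textit{spine} from $u$ to $w$ is the
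path $u=v_0,v_1,\dots,v_\ell=w$. Deleting its edges leaves trees
$D_0,\dots,D_\ell$ rooted at $v_0,\dots,v_\ell$, the \textit{bushes}. We put
$$D_i^\circ=D_i-v_i,\qquad r_i=\frac{\chi_{D_i}}{\chi_{D_i^\circ}},\qquad
t(V)=\begin{pmatrix}V&-1\\1&0\end{pmatrix}.$$
\end{defin}

\begin{rem}
The forest $D_i^\circ$ is a union of branches at $v_i$. If $\xi_i$ is the
indicator vector of their roots, the Schur complement formula gives
\begin{equation}\label{eq:r}
r_i(x)=x-\langle \xi_i,(x-A_{D_i^\circ})^{-1}\xi_i\rangle .
\end{equation}
Eliminating all the blocks $D_i^\circ$ from $x-A_T$ leaves the tridiagonal
matrix with diagonal $r_0,\dots,r_\ell$ and off-diagonal entries $-1$. Hence
\begin{equation}\label{eq:chi}
\chi_T=\Big(\prod_{i=0}^{\ell}\chi_{D_i^\circ}\Big)\,
\big[t(r_\ell)\cdots t(r_0)\big]_{11}.
\end{equation}
This identity can be evaluated at any element of any field at which the
polynomials $\chi_{D_i^\circ}$ do not vanish.
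\end{rem}

\begin{defin}
A bush $D_i$ is a \textit{switch} if $D_i^\circ$ is a path on three vertices.
A \textit{run} is a triple of switches $(D_{3j-2},D_{3j-1},D_{3j})$ with
$1\le j\le\ell/3$. The number of runs is $N=N(u,w)$. Two labeled trees have
the same \textit{frame} for $(u,w)$ if one is obtained from the other by
changing, in switches that belong to runs, the vertex of $D_i^\circ$ to which
$v_i$ is joined.
\end{defin}

\begin{rem}\label{rem:frame}
A frame is a class of $27^N$ trees. It determines the spine, the positions of
the runs, every $D_i^\circ$, and every bush outside the runs, $D_0$ included.
Put
$$V(x)=\frac{x^4-3x^2}{x^3-2x},\qquad s(x)=\frac1{x^3-2x}.$$
A switch has $r_i=V$ if $v_i$ is joined to the middle of $D_i^\circ$, and
$r_i=V+s$ if it is joined to an end. So, given the frame of the uniform tree,
the switches in runs have $r_i=V+\varepsilon_is$, where the
$\varepsilon_i\in\{0,1\}$ are independent and
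$\Prob(\varepsilon_i=1)=2/3$.
\end{rem}

\begin{defin}\label{def:walk}
Let $a$ be an element of a field, with $a^3-2a\neq0$. The \textit{run matrix}
at $a$ is
$$\rho(a)=t(V_3)\,t(V_2)\,t(V_1),\qquad V_j=V(a)+\varepsilon_js(a),$$
with $\varepsilon_1,\varepsilon_2,\varepsilon_3$ as above. A \textit{walk of
length $N$} at $a$ is a product
$$\Pi(a)=g_N\,\rho_N(a)\cdots g_1\,\rho_1(a)\,g_0,$$
where the $\rho_j$ are independent run matrices and the $g_j$ are nonrandom
matrices of determinant $1$ over the field. When walks at several points are
considered together, they use the same variables $\varepsilon$, while the
$g_j$ may depend on the point.
\end{defin}

\section{Five preparatory lemmas.}\label{sec:lem}

The first two lemmas are deterministic.

\begin{lem}\label{lem:full}
Let $T$ be a tree with at least two vertices.

i) An eigenvalue is full if and only if it has an eigenvector that vanishes
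nowhere. A full eigenvalue is simple.

ii) The polynomials $G_T$ and $L_T$ have integer coefficients. The roots of
$G_T$ are nonzero, come in pairs $\pm\lambda$, and include the largest
eigenvalue of $T$.
\end{lem}

\begin{rem}
These facts are standard, and we prove them for convenience. A tree for which
$\lambda$ is full is called $\lambda$-prime in \cite{Sa}, where eigenspaces
are decomposed into such trees.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:full}]
An eigenvector vanishing at $v$ restricts to an eigenvector of $T-v$. So the
eigenvectors of a full eigenvalue vanish nowhere, and this forces simplicity.

Conversely, let $\psi$ be a $\lambda$-eigenvector that vanishes nowhere, and
suppose that $\lambda$ is local. Among the branches having $\lambda$ as an
eigenvalue, choose a smallest one, $F$. Say that it is a branch at $v$ with
root $v'$, and let $\phi$ be a $\lambda$-eigenvector of $F$. The components
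of $F-v'$ are smaller branches of $T$, so $\phi(v')\ne0$. But pairing $\phi$
with $(\lambda-A_F)\psi|_F=\psi(v)\delta_{v'}$ gives $\psi(v)\phi(v')=0$, a
contradiction.

By its definition, the set of full eigenvalues is stable under Galois
conjugation, so $G_T$ and $L_T$ have integer coefficients. It is stable under
$\lambda\mapsto-\lambda$ because forests are bipartite. A vector of the
kernel vanishes at the neighbor of a leaf, so $0$ is not full. The
Perron--Frobenius eigenvector vanishes nowhere.
\end{proof}

The next lemma says that a local eigenvalue must satisfy two conditions, one
coming from the first bush of a spine and one from the remaining bushes.

\begin{lem}\label{lem:min}
i) If $\psi$ is an eigenvector of a tree and $\psi(v)\ne0$, there is a
minimal eigenvector for the same eigenvalue whose support contains $v$ and is
contained in that of $\psi$. Minimal eigenvectors span each eigenspace.

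ii) Let $\psi$ be a minimal eigenvector for a local eigenvalue $\lambda$.
There is a vertex $u$ outside its support such that, for every $w$ in the
support, the spine from $u$ to $w$ has the following properties:

\quad (a) $\lambda$ is an eigenvalue of $D_0^\circ$;

\quad (b) there is no $i$ with $1\le i<\ell$ such that $\lambda$ is a pole of
both $r_i$ and $r_{i+1}$;

\quad (c) $[t(V_\ell)\cdots t(V_1)]_{11}=0$, where $V_i=0$ if $\lambda$ is a
pole of $r_i$ and $V_i=r_i(\lambda)$ otherwise.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:min}]
Among the eigenvectors whose support contains $v$ and lies in that of $\psi$,
choose $\phi$ with smallest support. If an eigenvector $\phi'$ had a support
strictly inside that of $\phi$, it would vanish at $v$. Subtracting a
suitable multiple of it from $\phi$ would then shrink the support and keep
$v$. So $\phi$ is minimal. The second assertion of \textit{i)} follows by
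induction on the size of the support.

For \textit{ii)} we begin with an observation. \textit{If $\psi(v)=0$ and at
least two branches at $v$ meet the support, then exactly two do, and $\psi$
is nonzero at both of their roots.} Indeed, the restriction of $\psi$ to one
of these branches, extended by zero, satisfies the eigenvalue equation
everywhere except perhaps at $v$, where the defect is its value at the root.
By minimality this defect is not zero. If there were three such branches, a
combination of two restrictions would be an eigenvector with smaller support.

By Lemma~\ref{lem:full}, $\psi$ has a zero. Choose a zero $u$ adjacent to the
support. The eigenvalue equation at $u$ shows that $u$ has at least two
neighbors in the support, so the observation applies. One of the two branches
contains $w$, so $\psi(v_1)\ne0$. The other is a component of $D_0^\circ$,
and $\psi$ restricts to an eigenvector of it. This proves \textit{(a)}.

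Put $\psi_i=\psi(v_i)$ and $\psi_{\ell+1}=0$. We claim that
\begin{equation}\label{eq:rec}
\psi_{i-1}+\psi_{i+1}=V_i\psi_i\qquad(1\le i\le\ell).
\end{equation}
Suppose first that $\psi_i=0$, so that $i<\ell$. The branches at $v_i$
containing $v_{i-1}$ and $v_{i+1}$ both meet the support. By the observation,
$\psi$ vanishes on $D_i$ and $\psi_{i-1}=-\psi_{i+1}\ne0$. This gives
\eqref{eq:rec}.

Suppose next that $\psi_i\ne0$. The restriction $\psi'$ of $\psi$ to
$D_i^\circ$ satisfies $(\lambda-A_{D_i^\circ})\psi'=\psi_i\xi_i$. So $\xi_i$
is orthogonal to the kernel of $\lambda-A_{D_i^\circ}$. By \eqref{eq:r} and
the spectral theorem, $\lambda$ is not a pole of $r_i$, and
$r_i(\lambda)\psi_i=\lambda\psi_i-\langle\xi_i,\psi'\rangle$. The eigenvalue
equation at $v_i$ is then \eqref{eq:rec}.

We have seen that a pole of $r_i$ at $\lambda$ forces $\psi_i=0$, and that
zeros on the spine are not consecutive. This proves \textit{(b)}. By
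\eqref{eq:rec}, the matrix $t(V_\ell)\cdots t(V_1)$ sends the column
$(\psi_1,0)$ to $(0,\psi_\ell)$, which proves \textit{(c)}.
\end{proof}

We now collect what we need about the shape of the random tree.

\begin{lem}\label{lem:shape}
Let $T$ be uniform on $n$ vertices. There are constants $\theta,C>0$ with the
following properties.

i) With probability $1-O(n^{-2})$, every spine of length $\ell\ge C\log n$
has at least $\theta\ell$ runs.

ii) With high probability, $N(1,2)\ge\theta\sqrt{n/\log n}$.

iii) For each $r\geq 0$, with probability $1-O(n^{-2})$ uniformly in $r$,
every ball of radius $r$ has at most $24(r+1)^2\log n$ vertices.

iv) If $\tau$ is a rooted tree of height $r$ with $k\le\sqrt n$ vertices,
then
$$\Prob\big(B(1,r)\simeq\tau\big)=p_\tau\big(1+O(k^2/n)\big),$$
where $p_\tau$ does not depend on $n$ and the implied constant is absolute.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
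A Poisson tree is isomorphic to a given rooted tree $D$ with probability
$\nu(D)=e^{-|D|}/|\Aut D|$. Fix isomorphism types $D_0,\dots,D_\ell$ of total
size $n$. There are $n!/\prod_i|\Aut D_i|$ triples $(T,u,w)$ with these
bushes. So the expected number of such spines in $T$ is
$$\frac{n!\,e^n}{n^{n-2}}\prod_i\nu(D_i)\le e\,n^{5/2}\prod_i\nu(D_i).$$
If the bushes are independent with law $\nu$, the number of runs is binomial,
with $\lfloor\ell/3\rfloor$ trials and success probability $(3e^{-4}/2)^3$.
For small $\theta$, it is less than $\theta\ell$ with probability
exponentially small in $\ell$. Summing over $\ell\ge C\log n$ proves
\textit{i)}.

There are $jk^{k-j-1}$ forests on $k$ given vertices whose components are
rooted at $j$ given vertices \cite[Proposition 5.3.2]{St}. So vertices $1$
and $2$ are at distance $\ell$ with probability
$$\frac{(n-2)!}{(n-\ell-1)!}\,\frac{(\ell+1)n^{n-\ell-2}}{n^{n-2}}
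\le\frac{\ell+1}n .$$
Their distance is therefore at least $\sqrt{n/\log n}$ with probability
$1-O(1/\log n)$, and \textit{ii)} follows from \textit{i)}.

Let $\delta=1/(4(r+1)^2)$, and let $X_i$ be the number of vertices in
generations $0,\dots,i$ of a Poisson tree. Then
$\E(e^{\delta X_i})=e^{b_i}$, where $b_0=\delta$ and
$b_{i+1}=\delta+e^{b_i}-1$. Since $e^b-1\le b+b^2$ on $[0,1]$, induction
gives $b_i\le2(i+1)\delta\le1/2$ for $i\le r$. Thus $X_r>24(r+1)^2\log n$ has
probability $O(n^{-6})$. Up to isomorphism, $T$ rooted at a given vertex is a
Poisson tree conditioned to have $n$ vertices. This condition has probability
$e^{-n}n^{n-1}/n!\ge n^{-3/2}/e$. A union bound over the centers proves
\textit{iii)}.

If $\tau$ has $j$ vertices at distance $r$ from its root, the count of
forests shows that the probability in \textit{iv)} is
$$\frac{j}{|\Aut\tau|}\,\Big(1-\frac{k-j}n\Big)^{n-k-1}\,
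\prod_{i=1}^{k-1}\Big(1-\frac in\Big).$$
This has the required form, with $p_\tau=je^{j-k}/|\Aut\tau|$.
\end{proof}

The fourth lemma is the main estimate. It matters that its constants do not
depend on the points at which the walk is taken. We put
$$q(x)=(x^3-2x)(x^4-3x^2+1).$$

\begin{lem}\label{lem:walk}
There are absolute constants $\gamma,C>0$ such that walks of length $N$
satisfy the following bounds.

i) Over $\overline\Q$, if $\lambda^3-2\lambda\ne0$, then
$\Prob(\Pi(\lambda)_{11}=0)\le e^{-\gamma N}$.

ii) Over $\F_p$ with $p\ge5$ prime, if $a_1,\dots,a_4$ have distinct squares
and are not roots of $q$, then
$$\Prob\big(\Pi(a_1)_{11}=\dots=\Pi(a_4)_{11}=0\big)\le
\frac1{(p+1)^4}+\exp\Big(-\frac N{C\log^Cp}\Big).$$
\end{lem}

\begin{rem}
Part \textit{i)} is a ping-pong argument with a well chosen absolute value,
an idea that goes back to Tits \cite{Ti}. Part \textit{ii)} adapts
\cite[Sections 3 and 4]{BGS} to our run matrices. It uses two bounds on
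diameters, both valid for arbitrary generating sets. Helfgott \cite{He}
proved that $\mathrm{SL}_2(\F_p)$, and hence $\mathrm{PSL}_2(\F_p)$, has
diameter at most $C\log^Cp$. Babai and Seress \cite[Lemma 5.4]{BS} proved
that a product of $k$ nonabelian finite simple groups, each of diameter at
most $d$, has diameter at most $20k^3d^2$.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
The $(1,1)$ entry of an invertible matrix vanishes exactly when the matrix
sends the point $[1:0]$ of the projective line to $[0:1]$. In case
\textit{i)} let $\mathcal H=\ell^2(\mathbf P^1(\overline\Q))$. In case
\textit{ii)} let $\mathcal H$ be the space of functions of sum zero in
$\ell^2(\mathbf P^1(\F_p)^4)$, and let $\rho$ stand for
$(\rho(a_1),\dots,\rho(a_4))$. All our matrices act unitarily on
$\mathcal H$. Let $P=\E(\rho)$, as an operator on $\mathcal H$. By
independence, the probability in \textit{i)} is at most $\|P\|^N$. Splitting
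off the constant functions, the probability in \textit{ii)} is at most
$(p+1)^{-4}+\|P\|^N$.

There are eight outcomes $\rho$, each with probability $p_\rho\ge1/27$. For a
unit vector $f$,
$$\|Pf\|^2=1-\sum_{\{\rho,\rho'\}}p_\rho p_{\rho'}\|f-\rho^{-1}\rho'f\|^2 ,$$
where the sum is over unordered pairs. Let $\mathcal Q$ be the set of the
quotients $\rho^{-1}\rho'$. If every unit vector of $\mathcal H$ is moved a
distance at least $\eta$ by some element of $\mathcal Q$, then
$\|P\|^2\le1-\eta^2/729$. It is enough to obtain $\eta=1/30$ in case
\textit{i)} and $\eta=1/(C\log^Cp)$ in case \textit{ii)}.

For a column vector $\ve$, define the transvection
$U_\ve(\mathbf z)=\mathbf z+s\det(\ve,\mathbf z)\,\ve$. For $g$ of
determinant $1$ we have
\begin{equation}\label{eq:tr}
g^{-1}U_\ve\, g=U_{g^{-1}\ve},\qquad
\operatorname{tr}(U_\ve U_{\ve'})=2-s^2\det(\ve,\ve')^2 .
\end{equation}
Also $t(V)^{-1}t(V+s)=U_{(0,1)}$. Comparing two run matrices that differ in a
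single $\varepsilon_j$, we find that $\mathcal Q$ contains $U_\ve$ for the
four vectors
\begin{gather*}
\ve_0=(0,1),\qquad \ve_1=(1,V),\\
\ve_2=(V,\,V^2-1),\qquad \ve_3=(V+s,\,V(V+s)-1).
\end{gather*}
In the basis $(\ve_1,\ve_0)$, the maps $\alpha=U_{\ve_1}$ and
$\beta=U_{\ve_0}$ are
$$\alpha=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad
\beta=\begin{pmatrix}1&0\\-s&1\end{pmatrix}.$$
In the corresponding coordinate $z$ on the projective line, $\alpha$ adds $s$
to $z$, and $\beta$ subtracts $s$ from $1/z$.

\smallskip
\textit{Case i).} If $2s$ is an algebraic integer, it has a complex conjugate
of modulus at least $1$, because $s\ne0$. We then take the corresponding
archimedean absolute value on $\overline\Q$, and set $j=6$. Otherwise there
is a non-archimedean absolute value with $|s|\ge|2s|>1$, and we set $j=1$.

Let $Y=\{|z|\le1\}$ and $Y'=\{|1/z|\le1\}$. In both situations the sets $Y$,
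$\alpha^jY$, $\alpha^{-j}Y$ are pairwise disjoint, and so are $Y'$,
$\beta^jY'$, $\beta^{-j}Y'$. Let $f$ be a unit vector. As $Y$ and $Y'$ cover
the projective line, the measure $|f|^2$ gives mass at least $1/2$ to one of
them, and so mass at most $1/4$ to one of its two images. Hence one of
$\alpha^{\pm j},\beta^{\pm j}$ moves $f$ by at least $1/\sqrt2-1/2>1/5$. It
follows that $\alpha$ or $\beta$ moves $f$ by at least $1/30$.

\smallskip
\textit{Case ii).} We show that $\mathcal Q$ generates
$\mathrm{PSL}_2(\F_p)^4$. The generated subgroup projects onto each factor,
since the powers of $\alpha$ and $\beta$ give all upper and lower
unitriangular matrices. The factors are nonabelian and simple, so by
Goursat's lemma it suffices to show that the subgroup projects onto each pair
of factors.

Suppose that this fails for the points $a$ and $a'$. The projection is then
the graph of an automorphism of $\mathrm{PSL}_2(\F_p)$, that is, of
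conjugation by some $g\in\mathrm{GL}_2(\F_p)$. So
$gU_{\ve_i}(a)g^{-1}=\pm U_{\ve_i}(a')$ for $0\le i\le3$, and the signs are
$+$ because transvections have trace $2$. By \eqref{eq:tr} with $\ve=\ve_0$,
each of $s^2$, $s^2V^2$ and $s^2(V+s)^2$ takes the same value at $a$ and at
$a'$. The same is then true of $(V/s)^2$ and $(V/s+1)^2$, and hence of $V/s$.

Put $y=a^2$ and $y'=a'^2$. At $a$ we have $V/s=y^2-3y$ and
$s^{-2}=y(y-2)^2$. Since $y\ne y'$, the first expression gives $y'=3-y$, and
$2y\neq3$. The second then gives
$$0=y(y-2)^2-(3-y)(1-y)^2=(2y-3)(y^2-3y+1).$$
So $q(a)=0$, contrary to the hypothesis.

By the two bounds on diameters, every element of $\mathrm{PSL}_2(\F_p)^4$ is
a product of at most $C\log^Cp$ elements of the symmetric set $\mathcal Q$.
This group is transitive on $\mathbf P^1(\F_p)^4$, so the translates of a
unit vector $f\in\mathcal H$ have mean zero. One of them is therefore at
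distance at least $1$ from $f$, and some element of $\mathcal Q$ moves $f$ by
at least $1/(C\log^Cp)$.
\end{proof}

The last lemma is the prime ideal theorem in the form that (Z) provides. We
may assume $\sigma_0\ge1/2$, and we put $\sigma_1=(1+\sigma_0)/2$. Fix a
smooth function $\omega\ge0$ supported in $[1,2]$, with integral $1$.

\begin{lem}\label{lem:primes}
Assume {\rm (Z)}. Let $K$ be a number field of degree $d$ and discriminant
$\Delta$, and let $\pi_K(p)$ be the number of its prime ideals of norm $p$.
For $X\ge2$,
$$\sum_{p\ \mathrm{prime}}\pi_K(p)\,\omega(p/X)\log p
=X+O\big(X^{\sigma_1}(d+\log|\Delta|)\big),$$
where the constant depends only on $\sigma_0$ and $\omega$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:primes}]
For $\sigma_1\le\operatorname{Re}z\le2$, put
$\mathcal L=\log|\Delta|+d\log(|\operatorname{Im}z|+3)$. By
\cite[Proposition 5.7]{IK}, there are $O(\mathcal L)$ nontrivial zeros $z'$
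of $\zeta_K$ with $|z-z'|<1$, and
$$\frac{\zeta_K'}{\zeta_K}(z)+\frac1{z-1}
=\sum_{|z-z'|<1}\frac1{z-z'}+O(\mathcal L),$$
with absolute constants. By (Z), $|z-z'|\ge\sigma_1-\sigma_0$, so the right
side is $O(\mathcal L)$.

The Mellin transform $\widetilde\omega$ is entire, decays rapidly in vertical
strips, and equals $1$ at $1$. Mellin inversion gives
$$\sum_{\mathfrak p,\ j\ge1}\omega\big((\mathrm N\mathfrak p)^j/X\big)
\log \mathrm N\mathfrak p=-\frac1{2\pi i}\int_{\operatorname{Re}z=2}
\frac{\zeta_K'}{\zeta_K}(z)\,\widetilde\omega(z)X^z\,dz .$$
Move the line to $\operatorname{Re}z=\sigma_1$. The pole at $1$ contributes
$X$, and the new integral is within the stated error. On the left, the terms
in which $(\mathrm N\mathfrak p)^j$ is not prime lie above primes
$p\le\sqrt{2X}$, and they contribute $O(d\sqrt X)$.
\end{proof}

\section{Main proofs.}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{theo}, part i)]
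Fix $u\ne w$ and condition on the frame. This fixes $D_0^\circ$, so property
\textit{(a)} of Lemma~\ref{lem:min} leaves at most $n$ values of $\lambda$,
all of them algebraic and now nonrandom.

If $\lambda^3-2\lambda\ne0$, then by Remark~\ref{rem:frame} the matrix in
\textit{(c)} is a walk of length $N$ at $\lambda$. So \textit{(c)} has
probability at most $e^{-\gamma N}$, by Lemma~\ref{lem:walk}. If
$\lambda^3-2\lambda=0$, then $\lambda$ is a pole of
$V+s=(x^4-3x^2+1)/(x^3-2x)$. Property \textit{(b)} then fails as soon as one
run has all three of its $\varepsilon_i$ equal to $1$, so \textit{(b)} has
probability at most $(19/27)^N$. We may assume $e^{-\gamma}\ge19/27$.

By a union bound, the probability that some spine with
$N\ge5\gamma^{-1}\log n$ satisfies \textit{(a)}, \textit{(b)} and
\textit{(c)} for some $\lambda$ is at most $n^3\cdot n^{-5}$. By
Lemma~\ref{lem:shape}\,\textit{i)}, with probability $1-O(n^{-2})$ all the
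other spines have length $O(\log n)$. Lemma~\ref{lem:min}\,\textit{ii)} now
gives a constant $C_1$ such that, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:diam}
\begin{gathered}
\text{every minimal eigenvector of a local eigenvalue}\\
\text{has a support of diameter at most }C_1\log n .
\end{gathered}
\end{equation}
These vectors span the eigenspaces in question. Each is supported in a ball
of radius $\lfloor C_1\log n\rfloor$, and by
Lemma~\ref{lem:shape}\,\textit{iii)} we may assume that all such balls have
$O(\log^3n)$ vertices. The vector is also an eigenvector of that ball, so its
eigenvalue has algebraic degree $O(\log^3n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo}, part ii)]
We proceed in five steps.

\smallskip
\textit{Factors of low degree.} Let $d=\lfloor n^{1/4}/\log n\rfloor$. The
eigenvalues of $T$ have modulus at most $n$. So a monic factor of $\chi_T$ of
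degree at most $d$ has integer coefficients bounded by $(2n)^d$. The roots of
all such polynomials form a nonrandom set of size
$$\exp\big(O(d^2\log n)\big)=\exp\big(O(\sqrt n/\log n)\big).$$
Condition on the frame for $(1,2)$. By Lemma~\ref{lem:shape}\,\textit{ii)} we
may suppose that $N\ge\theta\sqrt{n/\log n}$. Take $\lambda$ in our set. If
it is a root of some $\chi_{D_i^\circ}$, it is not a full eigenvalue. This
covers the roots of $x^3-2x$, because $N\geq1$. For any other $\lambda$,
formula \eqref{eq:chi} and Lemma~\ref{lem:walk}\,\textit{i)} bound the
probability that $\chi_T(\lambda)=0$ by $e^{-\gamma N}$. The union bound
tends to $0$, which proves the last assertion of \textit{ii)}. Since
$G_T\ne1$ by Lemma~\ref{lem:full}, we also get
\begin{equation}\label{eq:lower}
\deg G_T> n^{1/4}/\log n\qquad\text{with high probability.}
\end{equation}

\smallskip
\textit{The heights $h_\lambda$.} Root $T$ at $1$, and let $T_v$ be the
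subtree formed by $v$ and its descendants. As in \cite{DW}, we use the
telescoping sum
$$Z_\lambda(T)=\sum_v\big(Z_\lambda(T_v)-Z_\lambda(T_v-v)\big),$$
whose terms lie in $\{-1,0,1\}$ by interlacing. By Aldous \cite{Al}, the
proportion of vertices $v$ with $T_v\simeq D$ converges in probability to the
probability that a Poisson tree is isomorphic to $D$. These probabilities add
up to $1$, so $Z_\lambda(T)/n$ converges, in probability and in mean, to a
constant $h_\lambda$. Full eigenvalues are simple, so for any finite set
$\Lambda$,
$$\deg L_T\ge\sum_{\lambda\in\Lambda}(Z_\lambda(T)-1).$$
Hence $\kappa\ge0$, and for every $\delta>0$,
\begin{equation}\label{eq:half}
\deg L_T\ge(1-\kappa-\delta)n\qquad\text{with high probability.}
\end{equation}

\smallskip
\textit{A local formula for $\deg L_T$.} Say that a vector \textit{starts} at
$v$ if $v$ is the smallest label in its support. By Gaussian elimination,
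there are exactly $Z_\lambda(T)$ vertices at which a $\lambda$-eigenvector
starts. Let $\varphi_R(v)$ be the number of values $\lambda$ for which $T$
has a $\lambda$-eigenvector that starts at $v$ and is supported in $B(v,R)$.
This number depends only on $B(v,R+1)$ and on the relative order of the
labels in it. We always have $\sum_v\varphi_R(v)\le n$. Moreover,
\begin{equation}\label{eq:local}
\deg L_T=\sum_v\varphi_R(v)
\end{equation}
whenever \eqref{eq:diam} holds, $R\ge C_1\log n$, and no ball of radius $R$
is the whole tree. Indeed, the last condition prevents full eigenvalues from
being counted. And if an eigenvector of a local eigenvalue starts at $v$,
then so does a minimal one, by Lemma~\ref{lem:min}\,\textit{i)}.

\smallskip
\textit{Comparison of different sizes.} Let $\mu(n)=\E(\deg L_T)/n$. Fix a
large $n$, and put $R=\lceil2C_1\log n\rceil$ and $M=48(R+2)^2\log n$, so that
$M=O(\log^3 n)$. For a uniform tree on $n'\ge n$ vertices, define
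$$\Phi(n')=\E\Big(\frac1{n'}\sum_v\varphi_R(v)\,
\mathbf 1_{|B(v,R+1)|\le M}\Big)\le1 .$$
The uniform law is invariant under relabeling, so
$$\Phi(n')=\sum_\tau\Prob\big(B(1,R+1)\simeq\tau\big)\,
\overline\varphi(\tau).$$
Here $\tau$ runs over the rooted trees of height $R+1$ with at most $M$
vertices, and $\overline\varphi(\tau)\ge0$ is the mean of $\varphi_R$ at the
root over all orderings of the vertices of $\tau$. By
Lemma~\ref{lem:shape}\,\textit{iv)}, $\Phi(n')$ has a limit
$\Phi(\infty)\le1$, and
$$\Phi(n')=\Phi(\infty)+O(M^2/n)\qquad(n'\ge n).$$
For $n\le n'\le n^2$, formula \eqref{eq:local} and
Lemma~\ref{lem:shape}\,\textit{iii)}, applied at size $n'$, give
$\mu(n')=\Phi(n')+O(n^{-2})$. Therefore
\begin{equation}\label{eq:cauchy}
\mu(n')=\Phi(\infty)+O\Big(\frac{\log^6n}n\Big)\qquad(n\le n'\le n^2).
\end{equation}
In particular $\mu(n')-\mu(n)=O(n^{-1}\log^6n)$ in this range. Summing along
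$n,n^2,n^4,\dots$ shows that $\mu(n)$ has a limit $\mu$, and that
$\mu(n)=\mu+O(n^{-1}\log^6n)$.

Every $\lambda$ counted in $\Phi(n')$ belongs to the finite set of
eigenvalues of trees with at most $M$ vertices, and it is counted at most
$Z_\lambda$ times. Letting $n'\to\infty$ gives
$\Phi(\infty)\le\sum_\lambda h_\lambda=1-\kappa$. So $\mu\le1-\kappa$ by
\eqref{eq:cauchy}, while $\mu\ge1-\kappa$ by \eqref{eq:half}. We have proved
\begin{equation}\label{eq:mean}
\E(\deg G_T)=\kappa n+O(\log^6n).
\end{equation}
The bounded variable $(\deg L_T)/n$ has mean tending to $1-\kappa$ and
satisfies \eqref{eq:half}. So it converges to $1-\kappa$ in probability.

\smallskip
\textit{Positivity.} If $\kappa$ were $0$, then \eqref{eq:mean} would
contradict \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo}, part iii)]
We use the spine from $1$ to $2$. Let $\mathcal E$ be the event that
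$N\ge n^{1/4}$ and that every irreducible factor of $G_T$ has degree at least
$8$. It holds with high probability, by Lemma~\ref{lem:shape} and part
\textit{ii)}. Let $\Gamma$ be the Galois group of $G_T$, let $\Omega$ be the
set of quadruples of roots of $G_T$ with distinct squares, and let $k(T)$ be
the number of orbits of $\Gamma$ on $\Omega$. On $\mathcal E$ we have
$k(T)\ge1$. We shall show that $k(T)=1$ with high probability.

\smallskip
\textit{An upper bound for roots modulo $p$.} The polynomial
$H_T=q\prod_i\chi_{D_i^\circ}$ depends only on the frame. For a prime
$p\ge5$, let $S_p(T)$ be the number of quadruples in $\F_p^4$ with distinct
squares whose entries are roots of $\chi_T$ but not of $H_T$. Condition on a
frame with $N\ge n^{1/4}$. For each quadruple with distinct squares that
avoids the roots of $H_T$, apply \eqref{eq:chi} and
Lemma~\ref{lem:walk}\,\textit{ii)}. Summing, we get
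\begin{equation}\label{eq:upper}
\E(S_p\mathbf 1_{\mathcal E})\le\E(S_p\mathbf 1_{N\ge n^{1/4}})
\le1+p^4\exp\Big(-\frac{n^{1/4}}{C\log^Cp}\Big).
\end{equation}

\smallskip
\textit{A lower bound.} Fix a tree in $\mathcal E$. The polynomial $G_T$ is
coprime to each $\chi_{D_i^\circ}$ by the definition of a full eigenvalue,
and to $q$ because its factors have degree at least $8$. So the integer
$$J=\operatorname{disc}(G_T)\operatorname{Res}(G_T,H_T)$$
is not zero. It is a product of $O(n^2)$ differences of roots, each of
modulus at most $2n$, so $\log|J|=O(n^3)$.

Choose a quadruple in each orbit, and let $K_1,\dots,K_{k(T)}$ be the fields
that they generate. The degree $d_j$ of $K_j$ is the size of the orbit, so
$\sum_jd_j\le n^4$. Adjoining a root $\lambda$ of $G_T$ to a number field
gives an extension whose different divides $G_T'(\lambda)$. All conjugates of
$G_T'(\lambda)$ have modulus at most $(2n)^n$, and differents multiply in
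towers. Thus the discriminant $\Delta_j$ of $K_j$ satisfies
$$\log|\Delta_j|\le4nd_j\log(2n).$$

Let $p\geq5$ be a prime not dividing $J$. It is unramified in the splitting
field of $G_T$, and the roots of $G_T$ remain distinct modulo a prime ideal
above $p$. Since the roots come in pairs $\pm\lambda$, distinct squares also
remain distinct. The Frobenius element has exactly $\pi_{K_j}(p)$ fixed
points on the $j$th orbit. Its fixed points in $\Omega$ reduce to distinct
quadruples of roots of $G_T$ in $\F_p$, and none of these roots is a root of
$H_T$. Hence
$$\sum_j\pi_{K_j}(p)\le S_p(T)\qquad(p\nmid J).$$
When $p$ divides $J$, the left side is at most $n^4$. We multiply by
$\omega(p/X)\log p$, sum over $p$, and apply Lemma~\ref{lem:primes} to each
$K_j$. For $X\geq5$ this gives
\begin{equation}\label{eq:orbits}
k(T)\,X\le\sum_pS_p(T)\,\omega(p/X)\log p+O\big(n^7+n^6X^{\sigma_1}\big).
\end{equation}

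Take $X=n^{8/(1-\sigma_1)}$. The error term is $O(X/n)$, and the right side
of \eqref{eq:upper} is $1+o(1)$ uniformly for $p\le2X$. Taking expectations
in \eqref{eq:orbits} and using the prime number theorem, we obtain
$$\E\big(k(T)\mathbf 1_{\mathcal E}\big)\le1+o(1).$$
On $\mathcal E$, $k(T)$ is a positive integer, and $\Prob(\mathcal E)\to1$.
So with high probability $\Gamma$ is transitive on $\Omega$. In particular it
is transitive on the roots, and $G_T$ is irreducible.

\smallskip
\textit{The group.} Suppose that $\Gamma$ is transitive on $\Omega$ and that
$m\ge25$. The image of $\Gamma$ in $S_m$ is $4$-transitive. A $4$-transitive
group of degree at least $25$ contains the alternating group $A_m$; this is a
consequence of the classification of finite simple groups \cite{Ca}. So
$\Gamma_0=\Gamma\cap\{\pm1\}^m$ is stable under $A_m$.

Let $\Gamma_1$ be the subgroup of $\Gamma$ that preserves each of the first
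three pairs of roots. By transitivity on $\Omega$, its action on these pairs
maps it onto $\{\pm1\}^3$. On the other hand $\Gamma_1/\Gamma_0$ is $A_{m-3}$
or $S_{m-3}$, so an abelian quotient of $\Gamma_1$ has order at most
$2|\Gamma_0|$. Thus $|\Gamma_0|\ge4$, and $\Gamma_0$ contains a nonconstant
vector. Choose three coordinates on which it is not constant, and multiply it
by its image under a $3$-cycle of these coordinates. The result has exactly
two minus signs. As $A_m$ is $2$-transitive, $\Gamma_0$ contains the group
$\Sigma$ of all even sign changes.

Finally, $\Gamma/\Sigma$ is a subgroup of $W_m/\Sigma=\{\pm1\}\times S_m$
whose projection to $S_m$ contains $A_m$. Its commutator subgroup is
therefore $\{1\}\times A_m$. This shows that $\Gamma\supset W_m'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The roots of $G_T$ are simple. For any finite set $\Lambda$, the number of
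distinct local eigenvalues is at most
$$\deg L_T-\sum_{\lambda\in\Lambda}(Z_\lambda(T)-1).$$
Divided by $n$, this tends in probability to
$\sum_{\lambda\notin\Lambda}h_\lambda$, which can be made arbitrarily small.
This proves the first assertion.

Given (Z), Lemma~\ref{lem:full} and Theorem~\ref{theo} show that with high
probability $G_T$ is the minimal polynomial of the largest eigenvalue. This
gives its degree and its conjugates. Suppose that $\sum_ic_i\lambda_i=0$ with
rational $c_i$. Apply the element of $W_m'$ that changes the signs of
$\lambda_i$ and $\lambda_j$ only, and subtract. We get
$c_i\lambda_i+c_j\lambda_j=0$ for all $i\ne j$. As $m\ge3$, all the $c_i$
vanish.
\end{proof}

\begin{rem}
Two refinements remain open. We expect that $\log^3n$ can be replaced by
$\log n$ in part \textit{i)}. We also expect that the Galois group is all of
$W_m$. The analogous question of separating $S_n$ from $A_n$, for polynomials
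with independent coefficients, is studied in \cite{BBK}.
\end{rem}

\appendix

\section{Examples of direct factorization.}\label{app}

We list $L_T$ and $G_T$ for the trees with two to five vertices. At these
sizes $G_T$ is often reducible.

\begin{exam}
The tree on two vertices has $L_T=1$ and $G_T=x^2-1$. The path on three
vertices has $L_T=x$ and $G_T=x^2-2$.
\end{exam}

\begin{exam}
On four vertices, the star has $L_T=x^2$ and $G_T=x^2-3$. The path has
$L_T=1$ and
$$G_T=x^4-3x^2+1=(x^2-x-1)(x^2+x-1).$$
Rooted at a leaf, these two trees are the two states of a switch. Their
characteristic polynomials differ by $1$, which is why $s$ never vanishes.
\end{exam}

\begin{exam}
On five vertices, the star ($5$ labelings) has $L_T=x^3$ and $G_T=x^2-4$. The
path ($60$ labelings) has $L_T=x(x^2-1)$ and $G_T=x^2-3$. Its local
eigenvalue $1$ is simple, with minimal eigenvector $(1,1,0,-1,-1)$. The third
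tree ($60$ labelings) has $L_T=x$ and $G_T=x^4-4x^2+2$, which is irreducible.
So $\E(\deg G_T)=370/125$ for $n=5$.
\end{exam}

\end{document}
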